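# MDPs with Low-Rank Action Values are Learnable with Regret Additive in States and Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret in episodic Markov decision processes with $S$ states and $A$ actions whose action-value tables have rank at most $r$. The learner has no features and no simulator, and we assume nothing about incoherence, conditioning or gaps. Up to logarithms and factors polynomial in the rank and the horizon, we obtain regret
$$\sqrt{(S+CA)T}+(SA)^{3/4}T^{1/4}$$
over $T$ episodes, where $C$ is the state coverability of the process and need not be known. A matching lower bound shows that the first term is the minimax rate for large $T$. The algorithm completes low-rank matrices from near-optimal actions alone. Completion can fail undetectably at some states, and we choose state-dependent elimination thresholds under which these failures are cheap for every policy. The guarantee is statistical: the algorithm is not computationally efficient.

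## 1 Introduction

When the values of $S$ states and $A$ actions are governed by a few hidden factors, must an agent that learns while acting still pay for all $SA$ pairs?

Without structure, the minimax regret over $T$ episodes is of order $\sqrt{SAT}$. A table of rank $r$ has only about $r(S+A)$ parameters, and with a simulator this count governs sample complexity under spectral conditions. Regret is harder. Matrix completion wants samples spread across the table. An agent with $\sqrt T$ regret can afford accurate samples only at near-optimal actions, and only at states reached by near-optimal behavior. Even for horizon one, Jedra et al. (2024) record as open whether regret $\tilde O(\sqrt{\mathrm{poly}(r)(S+A)T})$ is possible. We determine the leading term of the regret for general horizons.

**Two structural parameters.** We assume that every deterministic policy has action-value matrices of rank at most $r$. This alone cannot give an additive bound. A single good state–action pair is a rank-one perturbation, and it matters if the agent can steer into that state. The amount of steering is measured by the *coverability* $C\in[1,S]$.

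**An elimination algorithm.** Our algorithm, MELT (Menu Elimination with Low-rank Tests), keeps a menu of surviving actions at each state. It explores within the menus, completes the action-value matrices on the menus, and discards actions that look poor. Its tolerance at a state depends on how often the state was sampled relative to how often it *could* be reached.

**A regret guarantee.** With horizon $H$ and $\kappa=r^5H^6$, MELT has regret
$$\tilde O\Big(\sqrt{\kappa(S+CA)T}+(\kappa SA)^{3/4}T^{1/4}\Big).$$
Every algorithm has regret $\Omega(\sqrt{(S+CA)T})$, already at rank two.

| Work | Setting | Guarantee |
|---|---|---|
| Azar et al. (2017) | online MDP, rank unused | regret $\sqrt{SAT}$ (leading term) |
| Sam et al. (2023); Stojanovic et al. (2024) | simulator, anchor or spectral conditions | $(S+A)/\epsilon^2$ samples |
| Lee et al. (2023) | $H=1$ | regret $(S+A)^{\frac1{3r+2}}T^{\frac{3r+1}{3r+2}}$ |
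| Jedra et al. (2024) | $H=1$, incoherent, well conditioned | regret $(S+A)^{3/4}\sqrt T$ |
| This paper | online MDP | regret $\sqrt{(S+CA)T}$ (leading term) |

*Table 1: Guarantees, with rank, horizon and logarithmic factors omitted.*

**Related work.** Shah et al. (2020), Sam et al. (2023) and Stojanovic et al. (2024) combine dynamic programming with matrix estimation, using a simulator. Our rank assumption is the episodic form of the one in the last paper. It differs from the low-rank transition model of Agarwal et al. (2020), which factors state–action pairs against next states.

For horizon one, Jain and Pal (2023) obtain $T^{2/3}$ regret at general rank and $\sqrt T$ regret at rank one. Additive $\sqrt T$ bounds are known when the rows form a few identical groups (Lee et al., 2023; see also Lu and Zhang, 2026). Krishnamurthy and Singh (2013) use adaptive sampling to weaken incoherence assumptions in matrix completion, with all entries available for querying.

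Our proofs borrow several tools. Lemma 6 is the volumetric argument of Jiang et al. (2017), which builds on Todd (1982). The completion procedure combines it with the container idea of Kleitman and Winston (1982) and Occam's razor (Blumer et al., 1987). Exploration uses the staged Q-learning of Zhang et al. (2020), with inverse-count bonuses as in Ménard et al. (2021). Backward policy construction follows Bagnell et al. (2003), and was applied to low-rank values by Sam et al. (2023).

## 2 Episodic MDPs

### 2.1 Model

An episode starts at $s_1\sim\nu$ and has $H$ levels. At level $h$ the agent observes $s_h\in[S]$, chooses $a_h\in[A]$, receives a random reward, and moves to $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. From any level and state, the total remaining reward lies in $[0,1]$. The initial distribution, transitions and rewards are unknown.

We write $P_hf(s,a)$ for the expectation of $f$ at the next state. A policy $\pi$ has value $V^\pi$, action values $Q^\pi_h$ and state distributions $d^\pi_h$. If $\pi_t$ is played in episode $t$, the regret is $\sum_{t\le T}(V^\star-V^{\pi_t})$.

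Set $\iota=\lceil c_0\ln(2SAHT)\rceil$ for a large absolute constant $c_0$. The notation $\tilde O$ hides powers of $\iota$. "With high probability" refers to a union of polynomially many failure events, each of probability $O(e^{-\iota})$. We take $c_0$ large enough that their total probability is at most $1/T$.

### 2.2 Menus

A *menu* $\mathcal R$ assigns a nonempty set $\mathcal R_h(s)\subseteq[A]$ to each level and state. An $\mathcal R$-policy uses only these actions. We write $V^\star_{\mathcal R}$ for the best value of an $\mathcal R$-policy, and
$$w_h^{\mathcal R}(s)=\max_{\mathcal R\text{-policies }\pi}d_h^\pi(s).$$
For the full menu we drop the superscript.

## 3 Value Rank and Coverability

**Definition 1.** An MDP has *value rank* at most $r$ if $Q_h^\pi\in[0,1]^{S\times A}$ has rank at most $r$ for every $h$ and every deterministic Markov policy $\pi$. We may assume $r\le\min\{S,A\}$.

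**Definition 2.** The *coverability* of an MDP is $C=\max_h\sum_s w_h(s)$.

This is the state version of the coefficient of Xie et al. (2023). The next proposition, proved in Appendix B, gives examples. The first two are the factored models of Sam et al. (2023).

**Proposition 1.**

1. If mean rewards and transitions at each level are linear in an unknown action embedding $\psi_h(a)\in\mathbb R^r$, with arbitrary state-dependent coefficients, then the value rank is at most $r$ and $C\le r^{H-1}$.
2. If they are linear in an unknown state embedding in $\mathbb R^r$, with arbitrary action-dependent coefficients, then the value rank is at most $r$.
3. If $P_h(s'\mid s,a)\le c\,\nu_h(s')$ for some distributions $\nu_h$, then $C\le c$.

## 4 Algorithm and Main Results

### 4.1 Algorithm

MELT uses three subroutines, specified in Appendix C. Each plays only policies from the current menu.

- EXPLORE takes weights $\omega_h(s)\ge1$ and an accuracy $\Delta$. It returns roll-in policies, their visit counts $m_h(s)$, and functions $U_h$ that bound the uncertainty reachable from each state.
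- ESTIMATE uses these roll-ins to estimate a given $Q^\pi_h$ on the menu.
- REACH returns upper bounds $\hat w$ on $w^{\mathcal R}$.

Below, $L=\tilde O(r^2)$ is the quantity in Lemma 4.

> **PHASE$(\mathcal R,\omega,\Delta)$**
>
> 1. Run EXPLORE$(\mathcal R,\omega,\Delta)$. Set $b_h(s)=(H-h+1)\Delta+U_h(s)$.
> 2. For $h=H,\dots,1$, use ESTIMATE to obtain an estimate $\hat Q_h$ of $Q_h^{\hat\pi}$, which depends only on $\hat\pi_{h+1:H}$. Let $\hat\pi_h(s)$ maximize $\hat Q_h(s,\cdot)$ over $\mathcal R_h(s)$.
> 3. Return $\mathcal R'_h(s)=\{a\in\mathcal R_h(s):\hat Q_h(s,a)\ge\hat Q_h(s,\hat\pi_h(s))-4b_h(s)\}$.

> **MELT$(r,T)$**, for $T\ge\kappa SA$; halt once $T$ episodes are used.
>
> 1. Start with the full menu. Let $\Delta_0$ be the smallest power of $1/2$ that is at least $(\kappa SA/T)^{1/4}$.
> 2. *Safe phases.* For $\Delta=1,\frac12,\dots,\Delta_0$, update the menu by PHASE with $\omega_h(s)=LA/\Delta$.
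> 3. Obtain $\hat w$ from REACH with accuracy $\Delta_0^2$. Set $G=\sum_{h,s}(1+A\hat w_h(s))$ and $\epsilon=\sqrt{r^5HG/T}$.
> 4. *Fast phases.* For $\Delta=\Delta_0/2,\Delta_0/4,\dots$, while $\Delta\ge\epsilon$, update the menu by PHASE with $\omega_h(s)=L(1+A\hat w_h(s))/\epsilon$.
> 5. Play any policy from the final menu.

**Intuition for MELT.** We cannot certify an estimate at a state without trying all its actions. Instead, ESTIMATE gives the errors $e(s)$ a shared budget. Apart from ordinary sampling noise, $\sum_s m(s)e(s)^2$ is at most about $A$. We do not learn where the budget was spent.

An error below the tolerance $\Delta+\omega(s)/m(s)$ causes no wrong elimination. A larger error satisfies $e(s)\le m(s)e(s)^2/\omega(s)$. If $\omega(s)$ is about $Aw(s)/\epsilon$, such errors therefore cost about $\epsilon$ under *every* policy, even when $\Delta$ is much larger than $\epsilon$. This matters because an elimination is permanent. Meeting the tolerances takes about $(S+CA)/(\epsilon\Delta)$ episodes, each with regret about $\Delta$. The total is $(S+CA)/\epsilon+\epsilon T$. The safe phases make it cheap to learn $w$ first.

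### 4.2 Regret

**Theorem 1.** Let $\kappa=r^5H^6$. In every MDP with value rank at most $r$ and coverability $C$, with probability at least $1-1/T$, MELT has regret
$$\tilde O\Big(\sqrt{\kappa(S+CA)T}+(\kappa SA)^{3/4}T^{1/4}\Big).$$

The same bound holds in expectation. For $T<\kappa SA$ it holds for any algorithm. Three comparisons place the result.

1. The second term equals $\sqrt{\kappa SAT}\,(\kappa SA/T)^{1/4}$. For fixed $r$ and $H$, and up to logarithms, the bound improves on the tabular rate whenever $T\gg SA$ and $S+CA\ll SA$. The first term dominates once $T\ge\kappa(SA)^3/(S+CA)^2$.
2. Unlike the simulator results in Table 1, the bound charges for exploration and involves no spectral quantities. Those results, however, have efficient algorithms and can be informative with fewer than $SA$ samples.
3. For unknown action embeddings with fixed $r$ and $H$, Proposition 1 gives the leading term $\tilde O(\sqrt{(S+A)T})$. To our knowledge, no such regret bound was known for $H\ge2$.

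The leading term cannot be improved in $S$, $C$, $A$ or $T$.

**Theorem 2.** Let $A\ge2$, $1\le C\le S$, $H\ge1+\log_2C$ and $T\ge S+CA$. Every algorithm has expected regret $\Omega(\sqrt{(S+CA)T})$ on some MDP with value rank at most two and coverability at most $C$.

The proof is in Appendix A.

## 5 Extensions

### 5.1 Structure Only Near the Optimum

**Corollary 1.** A variant of MELT satisfies Theorem 1 when Definitions 1 and 2 are restricted to policies with $V^\pi\ge V^\star-16H^2\Delta_0$.

### 5.2 Horizon One

**Corollary 2.** For $H=1$, a variant of MELT has regret $\tilde O(r^{5/2}\sqrt{(S+A)T})$ for every $T$.

Thus the bandit question in the introduction is a special case. Both corollaries are proved in Appendix E.

## 6 Proofs of Main Results

### 6.1 Key Lemmas for Theorem 1

The first two lemmas do not use the rank. Write $\|\omega\|_1=\sum_{h,s}\omega_h(s)$, and interpret $\omega/0$ as $\infty$.

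**Lemma 1 (Exploration).** EXPLORE plays
$$N=\big\lceil200\iota^2\big(\|\omega\|_1+H^2(H-1)SA\big)/\Delta\big\rceil$$
episodes. If $N\le T$, then with high probability its outputs $U_h:[S]\to[0,1]$, with $U_{H+1}=0$, satisfy $\mathbb E_\nu U_1\le\Delta$ and
$$U_h(s)\ge\min\Big\{1,\ \frac{\omega_h(s)}{m_h(s)}+\max_{a\in\mathcal R_h(s)}P_hU_{h+1}(s,a)\Big\}.\tag{1}$$

In particular $U_h\ge P_hU_{h+1}$ on the menu, so $\mathbb E_\pi U_h(s_h)\le\Delta$ for every $h$ and every $\mathcal R$-policy $\pi$.

**Lemma 2 (Reachability).** With accuracy $\eta\le1$, REACH uses $\tilde O(H^4SA/\eta)$ episodes. With high probability, $w^{\mathcal R}\le\hat w\le36w^{\mathcal R}+48\eta$.

The rank enters through the following completion lemma.

**Lemma 3 (Completion on a mask).** Let $T^{-1/2}\le\theta\le1$. Let $Y$ be a fixed matrix with at most $T$ rows and $A$ columns, within $\theta/2$ entrywise of a matrix of rank at most $r$ with entries in $[0,1]$. Let $\mathcal E$ be any set of entries. There is a procedure with $O(r^3\iota^7)$ rounds, each reading at most one entry of $\mathcal E$ per row, with the following guarantee. With high probability, in all but $O(A\iota^2)$ rows, it estimates every entry of $Y$ in $\mathcal E$ to within $37r\theta$.

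**Lemma 4 (Shared error budget).** After EXPLORE, fix $h$ and a deterministic Markov $\mathcal R$-policy $\pi$. ESTIMATE uses $\tilde O(r^3N)$ episodes and returns $\hat Q_h$ with values in $[0,1]$. Let $e_h(s)=\max_{a\in\mathcal R_h(s)}|\hat Q_h(s,a)-Q^\pi_h(s,a)|$. With high probability,
$$\sum_s\big(m_h(s)e_h(s)^2-L\big)_+\le LA,\tag{2}$$
where $L=c_1r^2\iota^4$ and $c_1$ is a large absolute constant.

The last lemma turns this budget into a guarantee on the new menu.

**Lemma 5 (One phase).** Suppose that the conclusions of Lemmas 1 and 4 hold, and that $\hat w\ge w^{\mathcal R}$ if the phase is fast. Put $\zeta=0$ for a safe phase and $\zeta=8H^2\epsilon$ for a fast phase. Then $V^\star_{\mathcal R'}\ge V^\star_{\mathcal R}-\zeta$, and every $\mathcal R'$-policy has value at least $V^\star_{\mathcal R}-16H^2\Delta-\zeta$.

*Proof.* All maxima and optimal values in this proof refer to $\mathcal R$. Define
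$$x_h(s)=e_h(s)\,\mathbf 1\Big[e_h(s)>\Delta+\frac{\omega_h(s)}{m_h(s)}\Big],\qquad W_h(s)=\max_\pi\mathbb E_\pi\Big[\sum_{k\ge h}x_k(s_k)\,\Big|\,s_h=s\Big].$$
Let $Z=\mathbb E_\nu W_1$. Concatenating policies shows that $\mathbb E_\pi W_h(s_h)\le Z$ for all $\pi$ and $h$.

*Cost of large errors.* Drop the arguments $h,s$. If $x>0$, then $me^2>4\Delta\omega$ by the AM–GM inequality, and $x<me^2/\omega$ because $e>\omega/m$.

In a safe phase, the first inequality gives $me^2>4LA$, contradicting (2). Hence $Z=0$.

In a fast phase, $\Delta\omega\ge L$, so $x>0$ implies $me^2\le2(me^2-L)_+$. Therefore
$$\hat w\,x\le\frac{2\epsilon}{LA}(me^2-L)_+.$$
Summing over states and using (2) gives $\mathbb E_\pi x_h(s_h)\le2\epsilon$, so $Z\le2H\epsilon$. In both cases $4HZ\le\zeta$.

*Propagation.* Let $g_h=b_h+W_h$ and $g_{H+1}=0$. We show by backward induction that, for $a\in\mathcal R_h(s)$,
$$V_h^\star(s)-V_h^{\hat\pi}(s)\le2g_h(s),\qquad|\hat Q_h(s,a)-Q_h^\star(s,a)|\le2g_h(s).\tag{3}$$
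Both are trivial if $U_h(s)=1$. Otherwise (1) and $e\le\Delta+\omega/m+x$ give
$$e_h(s)+P_hg_{h+1}(s,a)\le g_h(s).$$
By induction, $0\le Q_h^\star-Q_h^{\hat\pi}\le2P_hg_{h+1}$. Adding the estimation error proves the second claim. The greedy action loses at most $2e_h(s)$ with respect to $Q^{\hat\pi}_h$, which proves the first.

*Elimination.* Write $\mathrm{gap}_h(s,a)=V^\star_h(s)-Q^\star_h(s,a)$. By (3), every retained action has gap at most $4b_h+4g_h=8b_h+4W_h$.

Moreover, some retained action has gap at most $4W_h$. This is clear if an optimal action $a^\star$ is retained. Otherwise,
$$\mathrm{gap}_h(s,\hat\pi_h(s))\le\hat Q_h(s,a^\star)-\hat Q_h(s,\hat\pi_h(s))+4g_h(s)<4W_h(s).$$
Both conclusions now follow from the identity $V^\star_{\mathcal R}-V^\pi=\sum_h\mathbb E_\pi\mathrm{gap}_h(s_h,a_h)$, together with $\mathbb E_\pi b_h\le2H\Delta$ and $\mathbb E_\pi W_h\le Z$. ∎

### 6.2 Proof of Theorem 1

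Work on the event that every completed subroutine call succeeds. Running out of episodes during a call only reduces the sums below. Menus shrink, so $\hat w$ remains an upper bound throughout the fast phases.

There are $O(\iota)$ phases. By Lemma 5, every policy played in phase $\Delta$ has suboptimality $O(\iota H^2\Delta)$. Here we use $\epsilon\le\Delta$ in fast phases. The phase lasts $\tilde O(Hr^3N)$ episodes, so its regret is
$$\tilde O\Big(r^3H^3\big(\|\omega\|_1+H^2(H-1)SA\big)\Big).\tag{4}$$
The regret has four parts.

1. In a safe phase, $\|\omega\|_1=HSLA/\Delta$. By (4), these phases cost $\tilde O(\kappa SA/\Delta_0)$.
2. REACH uses $\tilde O(H^4SA/\Delta_0^2)$ episodes, each with suboptimality at most $16H^2\Delta_0$. It also costs $\tilde O(\kappa SA/\Delta_0)$.
3. In a fast phase, $\|\omega\|_1=LG/\epsilon$. These phases cost $\tilde O(r^5H^3G/\epsilon+\kappa SA)$.
4. The last phase, whether safe or fast, has $\Delta<2\epsilon$. The remaining episodes cost $\tilde O(H^2\epsilon T)$.

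By the choice of $\epsilon$, the total is $\tilde O(\sqrt{r^5H^5GT}+\kappa SA/\Delta_0)$. Lemma 2 gives $G=O(H(S+CA+SA\Delta_0^2))$. The regret is therefore
$$\tilde O\Big(\sqrt{\kappa(S+CA)T}+\Delta_0\sqrt{\kappa SAT}+\kappa SA/\Delta_0\Big).$$
Substituting $\Delta_0=\Theta((\kappa SA/T)^{1/4})$ finishes the proof. ∎

## 7 Conclusions and Discussion

For large $T$, low-rank action values replace $SA$ by $S+CA$ in the minimax regret, up to factors in the rank and horizon. Three questions remain.

1. Can the rate be attained in polynomial time? Our completion procedure uses exhaustive search.
2. What is the right lower-order term? We do not know that $(SA)^{3/4}T^{1/4}$ is necessary.
3. What are the right powers of $r$ and $H$? Our lower bound does not address them.

# Appendix

## A Lower Bound

It suffices to prove the bounds $\Omega(\sqrt{CAT})$ and $\Omega(\sqrt{ST})$ separately. In both constructions, all levels after the rewarding one are spent in a fixed state with no reward.

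*First bound.* Take a deterministic binary tree of depth $j=\lfloor\log_2C\rfloor$, in which the parity of the action selects the child. At the leaf level all rewards are $\mathrm{Ber}(1/2)$, except that one leaf–action pair has reward $\mathrm{Ber}(1/2+\alpha)$.

The coverability is $2^j\le C$. Above the leaves, $Q^\pi_h$ has at most two distinct columns. At the leaf level it is a constant matrix plus a single entry. So the value rank is at most two.

An episode is one pull of a bandit with $K=2^jA\ge CA/2$ arms. For this family with a suitable $\alpha$, Auer et al. (2002, Theorem 5.1 and its proof) show that the expected regret is at least $\frac1{20}\min\{\sqrt{KT},T\}$.

*Second bound.* Let $\nu$ be uniform, draw independent uniform signs $\sigma_s$, and give first-level rewards $\mathrm{Ber}(1/2+(-1)^a\sigma_s\alpha)$, where $\alpha=\frac18\sqrt{S/T}$. The value rank is at most two and the coverability is one.

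Flipping $\sigma_s$ changes the law of the history by KL divergence at most $16\alpha^2T/S=1/4$. By Pinsker's inequality, the total variation distance is below $1/2$. Averaged over the signs, each episode therefore uses the wrong parity with probability at least $1/4$, at cost $2\alpha$. The expected regret is at least $\sqrt{ST}/16$. ∎

## B Proof of Proposition 1

Every finite set of vectors contains a basis of its span in which all its members have coefficients in $[-1,1]$. To see this, take a basis of maximum volume and apply Cramer's rule. This is a *barycentric spanner* (Awerbuch and Kleinberg, 2008).

In parts 1 and 2, $Q_h^\pi$ is the mean reward plus $P_hV^\pi_{h+1}$. It is linear in the embedding, and so has rank at most $r$.

In part 1, a spanner gives at most $r$ actions $a_k$ with $P_h(\cdot\mid s,a)\le\sum_kP_h(\cdot\mid s,a_k)$ for all $s,a$. Hence $\sum_{s}w_{h+1}(s)\le r\sum_sw_h(s)$, and $w_1=\nu$.

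In part 3, $w_{h+1}\le c\,\nu_h$. ∎

## C Proofs of Lemmas 1, 2 and 4

We use a standard concentration bound. Let $X_t\in[0,1]$ be adapted with conditional means $p_t$, and let $\lambda\in(0,1]$. With probability at least $1-2e^{-\iota}$,
$$\sum p_t\le(1+\lambda)\sum X_t+\frac{2\iota}\lambda,\qquad\sum X_t\le(1+\lambda)\sum p_t+\frac\iota\lambda.\tag{5}$$
This follows from Markov's inequality and the conditional bounds $\mathbb E e^{\pm\lambda X_t}\le\exp((e^{\pm\lambda}-1)p_t)$.

### C.1 Proof of Lemma 1

*Procedure.* Maintain the visit counts $m_h(s)$ and numbers $q_h(s,a)$. Initially $q_h=1$ for $h<H$, and $q_H$ is always zero. Set
$$U_h(s)=\min\Big\{1,\ \frac{\omega_h(s)}{m_h(s)}+\max_{a\in\mathcal R_h(s)}q_h(s,a)\Big\}.$$
A superscript $t$ denotes the value at the start of episode $t$. That episode plays the policy $\pi_t$ that is greedy for $q^t$ within the menu.

For $h<H$, divide the visits to $(h,s,a)$ into stages of lengths $k_1=H$ and $k_{i+1}=\lfloor(1+1/H)k_i\rfloor$. After the episode that completes stage $i$, replace $q_h(s,a)$ by the smaller of itself and
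$$\frac1{k_i}\Big[(1+1/H)\sum_{t\in\text{stage }i}U^t_{h+1}(s^t_{h+1})+2H\iota\Big].\tag{6}$$
Return the final $m$ and $U$, and the policies $\pi_1,\dots,\pi_N$.

*Analysis.* The functions $U^t$ are nonincreasing in $t$. By (5) with $\lambda=1/H$, every value (6) is at least $P_hU_{h+1}(s,a)$ for the final $U$. This proves (1).

Let $\Phi_h=\sum_tU_h^t(s_h^t)$. By greediness,
$$\Phi_h\le\sum_t\min\Big\{1,\frac{\omega_h(s_h^t)}{m_h^t(s_h^t)}\Big\}+\sum_tq_h^t(s_h^t,a_h^t).$$
The first sum is at most $\iota\sum_s\omega_h(s)$, by the harmonic series.

For the second sum, fix a pair. Its first stage contributes at most $H$. Stage $i+1$ contributes at most $4H\iota$ plus $(1+1/H)^2$ times the sum in (6). At most $3H\iota$ stages are completed, since $k_{i+1}\ge(1+\frac1{2H})k_i$. Thus
$$\Phi_h\le(1+1/H)^2\Phi_{h+1}+\iota\sum_s\omega_h(s)+13H^2\iota^2SA\,\mathbf 1[h<H].$$
Unrolling gives $\Phi_1\le e^2(\iota\|\omega\|_1+13H^2(H-1)\iota^2SA)$. Finally, monotonicity and (5) give $N\,\mathbb E_\nu U_1\le2\Phi_1+2\iota\le N\Delta$. ∎

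### C.2 Sweeps

A *sweep at level $h$* consists of $16N$ episodes, each rolling in to level $h$ with an independent uniform choice among $\pi_1,\dots,\pi_N$. Episodes not needed for sampling finish with their roll-in policy.

If $m_h(s)\ge2\iota$, then (5) gives $\sum_td_h^{\pi_t}(s)\ge m_h(s)/4$. Applying (5) again, with high probability a sweep visits each such state at least $m_h(s)$ times.

By the Markov property, the outcomes sampled at these visits may be treated as entries of an independent table drawn in advance.

### C.3 Proof of Lemma 2

*Procedure.* Run EXPLORE with $\omega\equiv4HA\iota$ and accuracy $\eta$. Perform a separate sweep at each level $h<H$. At a state with $m_h(s)>\omega$, try every menu action $\lfloor m_h(s)/A\rfloor$ times and form the empirical kernel $\hat P_h$. At other states set $\hat P_h=0$. Estimate $\nu$ by $\hat\nu$ from $N$ further episodes.

Fix a target $(k,z)$. For $h\le k$, let $f_h(s)$ and $\hat f_h(s)$ be the largest probabilities of reaching it from $(h,s)$ within the menu, under $P$ and $\hat P$ respectively. Return $\hat w_k(z)=6(\mathbb E_{\hat\nu}\hat f_1+\eta)$.

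*Analysis.* The function $\hat f_{h+1}$ is independent of the samples at level $h$. At a state with $m_h(s)>\omega$, (5) therefore bounds each of $P_h\hat f_{h+1}$ and $\hat P_h\hat f_{h+1}$ by $(1+1/H)$ times the other plus $\omega/m_h(s)$. Backward induction gives
$$f_h\le(1+1/H)^{k-h}(\hat f_h+U_h),\qquad\hat f_h\le(1+1/H)^{k-h}(f_h+U_h).$$
Indeed, both are trivial where $U_h=1$. Elsewhere $m_h>\omega$, and (1) absorbs the terms $\omega/m_h+P_hU_{h+1}$.

By (5), each of $\mathbb E_\nu\hat f_1$ and $\mathbb E_{\hat\nu}\hat f_1$ is at most twice the other plus $\eta$. Since $w_k^{\mathcal R}(z)=\mathbb E_\nu f_1$ and $\mathbb E_\nu U_1\le\eta$, we get
$$w^{\mathcal R}_k(z)\le2e(\mathbb E_{\hat\nu}\hat f_1+\eta),\qquad \mathbb E_{\hat\nu}\hat f_1\le6w_k^{\mathcal R}(z)+7\eta.$$
These imply the claimed bounds. The number of episodes is $O(HN)=\tilde O(H^4SA/\eta)$. ∎

### C.4 Proof of Lemma 4

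*Procedure.* Drop the index $h$. For each scale $\theta\in\{1,\frac12,\dots\}$ with $k_\theta=2\iota/\theta^2\le N$, make $c_\theta(s)=\lfloor m(s)/k_\theta\rfloor$ copies of state $s$. The scale is *available* at $s$ if $c_\theta(s)\ge1$.

Let $Y$ have one row per copy. Its entry for a copy of $s$ and action $a$ is the mean of $k_\theta$ independent returns from taking $a$ at $(h,s)$ and then following $\pi$. Apply Lemma 3 with the menu as the mask. One sweep implements one round, because the copies of $s$ need at most $m(s)$ visits in total. Repeated reads use the stored value.

Let $\hat Q^\theta(s,a)$ be the median of the estimates over the copies of $s$. We combine scales in the manner of Lepski (1991). Start with $[0,1]$, and intersect it with the intervals $\hat Q^\theta(s,a)\pm38r\theta$ in decreasing order of available $\theta$. Stop if the next intersection would be empty, and output any remaining point.

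*Analysis.* By Hoeffding's inequality, with high probability $Y$ is within $\theta/2$ of the matrix of repeated rows of $Q_h^\pi$. That matrix has rank at most $r$, so Lemma 3 applies.

Call an available scale *good* at $s$ if more than half of the copies of $s$ satisfy the accuracy guarantee of Lemma 3. At a good scale, all the intervals of $s$ contain the true values.

If no scale is available at $s$, then $m(s)e(s)^2<2\iota$. If all available scales are good and $\theta$ is the smallest, then $e(s)\le76r\theta$ and $m(s)<8\iota/\theta^2$. In both cases $m(s)e(s)^2\le L$.

Otherwise, let $\theta$ be the largest available scale that is not good. Then $e(s)\le152r\theta$ and $m(s)\le4c_\theta(s)\iota/\theta^2$, so $m(s)e(s)^2=O(r^2\iota\,c_\theta(s))$. For a fixed $\theta$, these states have $O(A\iota^2)$ copies in total, since at least half of their copies are exceptional rows in Lemma 3. Summing over the $O(\iota)$ scales proves (2). ∎

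## D Proof of Lemma 3

### D.1 A Volumetric Lemma

Put $\gamma=3\sqrt{2r}$ and $\ell=r\iota$. The next lemma is a form of the iteration bound of Jiang et al. (2017). We include a short proof.

**Lemma 6.** Let $\phi\ge2\theta$, and let $u_t,v_t\in[-1,1]^{2r}$ for $t\le k$. Suppose that $|\langle u_t,v_s\rangle|\le\phi$ for all $s<t$, and that $|\langle u_t,v_t\rangle|>\gamma\phi$ for all $t$. Then $k\le\ell$.

*Proof.* Let $\rho=2r$. We may assume $k\ge1$, so that $\phi<\rho$. Define
$$\Sigma_1=I/\rho,\qquad\Sigma_{t+1}=(1-1/\rho)\Sigma_t+v_tv_t^\top/(\rho\phi^2).$$
The matrix $\Sigma_t$ is a convex combination of $I/\rho$ and the matrices $v_sv_s^\top/\phi^2$ with $s<t$. Hence $u_t^\top\Sigma_tu_t\le1$, and Cauchy–Schwarz gives $v_t^\top\Sigma_t^{-1}v_t>9\rho\phi^2$. Therefore
$$\frac{\det\Sigma_{t+1}}{\det\Sigma_t}=(1-1/\rho)^{\rho-1}\Big(1-\frac1\rho+\frac{v_t^\top\Sigma_t^{-1}v_t}{\rho\phi^2}\Big)\ge\frac9e>e.$$
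Also $\|\Sigma_{k+1}\|\le\rho/\phi^2$. It follows that $k\le2\rho\ln(\rho/\phi)\le4r\ln(r/\theta)\le\ell$. ∎

### D.2 Resolving Half of a Mask

A barycentric spanner of the columns factors the rank-$r$ matrix near $Y$ into two matrices with entries in $[-1,1]$. Round these entries toward zero to the set $\Gamma$ of multiples of $\theta/(4r)$ in $[-1,1]$. Call a product of rank-$r$ factors with entries in $\Gamma$ a *grid matrix*. The rounding yields a grid matrix $M$ within $\theta$ of $Y$, and $\ln|\Gamma|\le\iota$.

**Lemma 7.** Suppose that $E$ consists of exactly $D$ entries in each of $p>A$ rows. In $O(r^3\iota^5)$ rounds of reads within $E$, one can find a matrix $\hat M$ and a set $K\subseteq E$ with the following guarantee. With high probability, $|K|\le|E|/2$, and at most $A$ entries of $E\setminus K$ have $|Y-\hat M|>37r\theta$.

*Proof.* Restrict all matrices to the $p$ rows, and set
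$$q=3\iota,\quad\beta=\frac1{32q\ell},\quad n=\Big\lceil\frac{pD}{8A}\Big\rceil,\quad J=\Big\lceil\frac{2p\ell}{\beta n}\Big\rceil,\quad\Lambda=\frac{48q\ell}\beta,\quad R=\frac{100qr\iota\ell}\beta.$$
Since $n\le p$, we have $J\le3p\ell/(\beta n)\le24A\ell/(\beta D)$.

A *sample* consists of $R$ rounds in which every row reads an independent uniform choice among its $D$ entries. It misses a fixed set $Z\subseteq E$ with probability at most $\exp(-R|Z|/D)$.

**Step 1: Fit.** Take a sample, and choose a grid matrix $\hat M$ within $\theta$ of $Y$ on it. The matrix $M$ qualifies. Call an entry *flagged* if $|Y-\hat M|>\theta$ there. There are at most $e^{2pr\iota}$ grid matrices, and $R\beta/16\ge3r\iota$. By a union bound, with high probability at most $\beta|E|/16$ entries are flagged.

Write $(M-\hat M)_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\Gamma^{2r}$. These vectors are unknown to the procedure. Every unflagged entry satisfies $|\langle u_i,v_j\rangle|\le2\theta$.

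**Step 2: Remove heavily flagged blocks.** Split the entries of each column into *blocks* of size $n$. There are at most $8A$ blocks. Put the leftover entries in $K$; they number at most $A(n-1)\le|E|/8$.

Take a fresh sample and set $\tau=R\beta n/D$, so that $\tau\ge R\beta/8>16\iota$. Mark a block if its flagged entries are read at least $\tau/2$ times in total. By (5) with $\lambda=1/2$, with high probability:

- every block with more than $\beta n$ flagged entries is marked;
- no block with at most $\beta n/4$ flagged entries is marked.

Add the marked blocks to $K$. They contain at most $|E|/4$ entries.

From now on, "block" means unmarked block. An *error* is an entry of a block with $|Y-\hat M|>37r\theta$. Every error satisfies $|\langle u_i,v_j\rangle|>36r\theta=2\gamma^2\theta$.

**Step 3: Define small containers.** Consider any list of blocks $B_1,\dots,B_J$ and any vectors $z_1,\dots,z_J\in\Gamma^{2r}$. A row is *crowded* if it meets more than $\Lambda$ of the listed blocks, counted with multiplicity. For every row $i$, define
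$$\mathcal P_i=\{u\in[-1,1]^{2r}:|\langle u,z_t\rangle|\le2\theta\text{ whenever }B_t\text{ has an unflagged entry in row }i\},$$
and put $\|v\|_i=\max_{u\in\mathcal P_i}|\langle u,v\rangle|$.

A vector $v\in\Gamma^{2r}$ is *plausible* for a block $B$ if $\|v\|_i>2\gamma\theta$ in at most $2\beta n$ uncrowded rows of $B$. The *container* of the list and vectors consists of:

- all entries of $E$ in crowded rows;
- every entry $(i,j)$ of a block $B$, with $i$ uncrowded, such that $\|v\|_i>2\gamma^2\theta$ for some $v$ plausible for $B$.

Reading the listed blocks in the uncrowded rows takes at most $\Lambda$ rounds. These reads determine the container for every choice of the $z_t$.

We claim that every container has at most $|E|/(8q)$ entries. There are at most $Jn/\Lambda\le p/(16q)$ crowded rows. Next, fix a block $B$. Take a maximal sequence of pairs $(u'_t,v'_t)$ that satisfies the hypotheses of Lemma 6 with $\phi=2\gamma\theta$, with each $v'_t$ plausible for $B$. Its length is at most $\ell$.

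Suppose that an uncrowded row $i$ of $B$ has $\|v'_t\|_i\le2\gamma\theta$ for all $t$. Then its entry is outside the container, since otherwise the sequence could be extended. Hence $B$ contributes at most $2\beta n\ell=n/(16q)$ entries in uncrowded rows. Summing proves the claim.

**Step 4: Containers catch errors.** Let $Z$ be a nonempty set of errors. Draw $B_1,\dots,B_J$ independently, each as the block of a uniform element of $Z$. Let $z_t$ be the true vector $v_j$ of the column of $B_t$. We claim that the resulting container includes at least half of $Z$ in expectation.

Let $\|\cdot\|_{i,t}$ be defined using only the first $t$ blocks. A block in column $j$ is *unsettled at time $t$* if more than $\beta n$ of its unflagged entries $(i,j)$ have $\|v_j\|_{i,t}>2\gamma\theta$.

Whenever $B_t$ is unsettled at time $t-1$, charge the rows of these entries. For a fixed row, the vectors $z_t$ at its charged times, paired with the maximizers defining $\|z_t\|_{i,t-1}$, satisfy Lemma 6 with $\phi=2\theta$. So each row is charged at most $\ell$ times, and charges occur at no more than $p\ell/(\beta n)\le J/2$ times $t$.

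Let $\alpha_t$ be the fraction of $Z$ in blocks unsettled at time $t$. It is nonincreasing in $t$, and it is the conditional probability of a charge at time $t+1$. Thus
$$J\,\mathbb E\alpha_J\le\sum_{t=0}^{J-1}\mathbb E\alpha_t\le J/2.$$

Finally, suppose that a block in column $j$ is settled at time $J$. It has at most $\beta n$ flagged entries, so $v_j$ is plausible for it. Since $u_i\in\mathcal P_i$, each of its errors has $\|v_j\|_i>2\gamma^2\theta$ and belongs to the container. This proves the claim.

**Step 5: Cover the sampled errors.** Take a third sample, and let $Z$ be the set of errors seen. Repeat the following at most $q$ times, stopping when $Z$ is empty.

1. Draw blocks as in Step 4, and read them in the uncrowded rows.
2. Choose $z_1,\dots,z_J$ whose container includes as much of $Z$ as possible.
3. Add the container to $K$ and remove its entries from $Z$.

By Step 4, the final $Z$ has expected size at most $2^{-q}|E|\le e^{-\iota}$, so it is empty with high probability. By Steps 2 and 3, $|K|\le(\frac18+\frac14+\frac18)|E|$.

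It remains to bound the unseen errors. Given Steps 1 and 2, the set of errors and the family of all containers are fixed, and they are independent of the third sample. The logarithm of the number of unions of at most $q$ containers is at most
$$4qJr\iota\le\frac{96qr\iota\ell}{\beta}\cdot\frac AD\le\frac{RA}D-\iota.$$
If a fixed union omits more than $A$ errors, the sample misses all of them with probability at most $e^{-RA/D}$. With high probability, therefore, any union that includes all sampled errors omits at most $A$ errors.

The procedure uses at most $3R+q\Lambda=O(r^3\iota^5)$ rounds. ∎

### D.3 Resolving the Whole Mask

Initially all entries of $\mathcal E$ are unresolved and all rows are active. Let $D$ run through $2^{\lfloor\log_2A\rfloor},\dots,2,1$. At the start of stage $D$, every active row has fewer than $2D$ unresolved entries.

While more than $A$ active rows have at least $D$ unresolved entries, select $D$ such entries from each of these rows and apply Lemma 7. Resolve the entries of $E\setminus K$ using $\hat M$. Each call resolves at least a quarter of the unresolved entries in these rows, so a stage makes $O(\iota)$ calls. At the end of the stage, deactivate the at most $A$ rows that still have $D$ or more unresolved entries, and fill those entries arbitrarily.

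There are $O(\iota^2)$ calls in total, and each makes errors in at most $A$ rows. Another $O(A\iota)$ rows are deactivated. The number of rounds is $O(r^3\iota^7)$. This proves Lemma 3. ∎

## E Proofs of Extensions

*Corollary 1.* In the safe phases, replace ESTIMATE by a single sweep. At every state with $m\ge2A\iota$, average $\lfloor m/A\rfloor$ returns for each menu action. Elsewhere use arbitrary estimates in $[0,1]$. Hoeffding's inequality gives $me^2\le2A\iota\le4LA$ at every state, which is all that the safe case of Lemma 5 needs. After these phases, every menu policy is $16H^2\Delta_0$-optimal. The rest of the proof uses rank and coverability only for menu policies. ∎

*Corollary 2.* Here $w_1=\nu$. Estimate $\nu$ from $2A\iota$ episodes and set $\hat w_1=2\hat\nu+1/A$. By (5), with high probability $\hat w_1\ge\nu$, and $G=2S+2A$. If $\epsilon>1$ the claim is trivial. Otherwise run only fast phases, starting at $\Delta=1$. The $SA$ term in (4) vanishes, so the regret is $\tilde O(\min\{A,T\}+r^5G/\epsilon+\epsilon T)$, which is the stated bound. ∎
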